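\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\W}{\widetilde}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The critical eigengap for invariant subspaces\\ of ill-conditioned eigensystems}
\author{Claude}
\date{Autonomous unpublished manuscript}
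\maketitle

\begin{abstract}
Let $\X_1$ be an $r$-dimensional invariant subspace of a matrix $A$. Lyu and Wang bounded its perturbation without using the conditioning of its own eigenvectors, assuming that the perturbed eigenvalues stay away from the rest of the spectrum of $A$. We study what remains true when only the unperturbed eigengap $\delta$ is known. Suppose that $A$ and the perturbed matrix have norm at most one, that the perturbation has norm below $\eps$, and that the block of $A$ complementary to $\X_1$ has an eigenbasis with condition number at most $\kappa$. We show that, in the worst case over all matrix sizes, there is a critical gap $\delta_*$. Above it, a bound of Lyu--Wang type holds with the gap $\delta-\delta_*$. Below it, \emph{every} $r$-dimensional invariant subspace of the perturbed matrix can be at $\sin\Theta$ distance one from $\X_1$. As $\kappa\eps\to0$, the ratio of $\delta_*$ to $((r+1)\kappa\eps)^{1/(r+1)}$ lies between $1-o(1)$ and $e^{1/(r+1)}+o(1)$. Thus the subspace can be lost at a noise level where the first-order error is only of order $\delta/r$. A bound proportional to $\kappa\eps$ that is valid for all perturbations needs the power $\delta^{-(r+1)}$ in place of $\delta^{-r}$, and for small $\delta$ we find its best constant up to a factor $e$.

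\medskip
\noindent\textbf{MSC Classification Codes.} 47A15, 47A55, 65F15
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A\in\C^{n,n}$, and let $\X_1$ be a subspace of dimension $r<n$ with
\[
A\X_1\subseteq\X_1 .
\]
If we only observe $\W A=A+\Delta A$, the usual way to estimate $\X_1$ is to compute an invariant subspace of $\W A$. This paper asks how large $\Delta A$ can be before all such subspaces are far from $\X_1$.

To make the question precise, take a unitary matrix $[Q_1,Q_2]$ with $\X_1=\spn(Q_1)$, so that
\begin{equation}\label{eq:block}
[Q_1,Q_2]^*A\,[Q_1,Q_2]=\begin{pmatrix}A_1&C\\0&A_2\end{pmatrix}.
\end{equation}
The eigengap $\delta_1$ is the distance between the spectra of $A_1$ and $A_2$. We measure the error by
\begin{equation}\label{eq:err}
\err(\X_1,\W A)=\min\left\{\|\sin\Theta(\X_1,\Y)\| \;:\; \W A\Y\subseteq\Y,\ \dim\Y=r\right\}.
\end{equation}
Because of the minimum, a lower bound on \eqref{eq:err} applies to every rule for selecting an $r$-dimensional invariant subspace of $\W A$, even a rule that knows $\X_1$.

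\subsection{Motivation}\label{sec:motive}
The Davis--Kahan theorem \cite{DK} for Hermitian matrices uses a \emph{mixed} gap, measured between eigenvalues of $\W A$ and eigenvalues of $A$. Prior information usually concerns $A$ alone. For real symmetric matrices and a group of consecutive eigenvalues this makes little difference: Yu, Wang and Samworth \cite{YWS} showed that the unperturbed gap can be used in the Frobenius norm bound at the cost of a constant factor.

For non-normal matrices, Lyu and Wang \cite{LW} proved a mixed-gap theorem in which the conditioning of the eigenvectors in $\X_1$ plays no role. Let $A$ and $\W A$ be diagonalizable. Let $X=[X_1,X_2]$ hold unit eigenvectors of $A$, with $\X_1=\spn(X_1)$, and write $(X^{-1})^*=[V_1,V_2]$. If $r$ eigenvalues of $\W A$ lie at distance at least $\delta_\lambda$ from the spectrum of $A_2$, then the span $\W\X_1$ of their eigenvectors satisfies
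\begin{equation}\label{eq:LW}
\|\sin\Theta(\X_1,\W\X_1)\|\le\frac{\kappa_2(V_2)\|\Delta A\|_F}{a}\left(1+\frac{a}{\delta_\lambda}\right)^{r},
\qquad a=\|A\|+\|\Delta A\|+\rho(A_2).
\end{equation}
Their examples show that the power $r$ and the factor $\kappa_2(V_2)$ are each needed. The introduction of \cite{LW} summarizes the result in the form
\begin{equation}\label{eq:form}
\|\sin\Theta(\X_1,\W\X_1)\|\le\kappa_2(V_2)\,f(\|A\|,\|\Delta A\|,\delta_1,r),
\end{equation}
with the unperturbed gap $\delta_1$. The theorem itself, however, involves $\delta_\lambda$, whose positivity is assumed. It is natural to ask whether $\delta_\lambda$ can be replaced by $\delta_1$, and what the best function $f$ is.

The classical result that uses only unperturbed data is due to Stewart \cite{Ste,SS}. With $s=\sep(A_1,A_2)$ and $s>2\|\Delta A\|$, it gives an invariant subspace with $\|\tan\Theta\|\le 2\|\Delta A\|/(s-2\|\Delta A\|)$, provided that
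\begin{equation}\label{eq:stewart}
\|\Delta A\|\,(\|C\|+\|\Delta A\|)<\tfrac14\,(s-2\|\Delta A\|)^2 .
\end{equation}
Karow and Kressner \cite{KK} derived a related bound that is sometimes tighter. Suppose that $\|A\|\le 1$ and that $A_2$ has an eigenbasis with condition number $\kappa$. Then $s$ can be as small as $\delta_1^r/\kappa$ while $\|C\|$ is close to one (see Section~\ref{sec:tight}). In that case \eqref{eq:stewart} covers perturbations only up to order $\delta_1^{2r}/\kappa^2$. A bound like \eqref{eq:LW} with $\delta_1$ in place of $\delta_\lambda$ would be informative up to order $\delta_1^r/\kappa$.

Pseudospectra describe when eigenvalues from the two groups can collide \cite{Dem86,AB}. A collision does not by itself destroy the subspace. For instance, the eigenvalues of $\left(\begin{smallmatrix}0&1\\0&\delta\end{smallmatrix}\right)$ can collide under a perturbation of size $\delta^2/4$, yet the perturbed matrix always has an eigenvector within $O(\|\Delta A\|^{1/2})$ of $e_1$. One more dimension changes this, as the next example shows.

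\begin{example}\label{eg:1}
Let $J$ be the $r\times r$ nilpotent Jordan block with ones above the diagonal, and let $E_{i,j}$ denote the matrix units of order $r+2$. For small $\delta>0$, put
\[
A=\begin{pmatrix}J&e_r&0\\0&(1+\frac1r)\delta&0\\0&0&\delta\end{pmatrix},\qquad
\Delta A=\frac{\delta^{r+1}}{r}\left(E_{r+2,r+1}-E_{r+1,1}\right),
\]
and $\X_1=\spn(e_1,\dots,e_r)$. Here $\delta_1=\delta$, the block $A_2$ is diagonal, $\|A\|=1+O(\delta^2)$, and $\|\Delta A\|=\delta^{r+1}/r$.
\end{example}

The leading block of order $r+1$ in $\W A$ is the companion matrix of
\[
z^{r+1}-\left(1+\tfrac1r\right)\delta z^r+\tfrac1r\delta^{r+1}.
\]
This polynomial and its derivative vanish at $z=\delta$. Hence $\delta$ is an eigenvalue of $\W A$ of algebraic multiplicity at least three, and the other eigenvalues account for at most $r-1$ dimensions. Every $r$-dimensional invariant subspace of $\W A$ therefore contains an eigenvector $x$ for $\delta$. The first $r+1$ rows of $\W Ax=\delta x$ give $x_j=\delta^{j-1}x_1$ for $j\le r+1$, and the last row gives $x_{r+1}=0$. So $x$ is a multiple of $e_{r+2}$, which is orthogonal to $\X_1$, and
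\[
\err(\X_1,\W A)=1 .
\]
In contrast, the first-order estimate $\|\Delta A\|/\sep(A_1,A_2)$ is at most $(1+o(1))\delta/r$ as $\delta\to0$, by Lemma~\ref{lm:syl} below. Table~\ref{table:1} shows the sizes involved.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\hline
$\delta$&1e-1&1e-2&1e-3&1e-4&1e-5\\ \hline
$\|\Delta A\|$&5e-4&5e-7&5e-10&5e-13&5e-16\\
$\|\Delta A\|/\delta^r$&5e-2&5e-3&5e-4&5e-5&5e-6\\
$\err(\X_1,\W A)$&1&1&1&1&1\\ \hline
\end{tabular}
\caption{Exact values for the $4\times4$ case ($r=2$) of Example~\ref{eg:1}. The estimate obtained by putting the unperturbed gap into a bound of type \eqref{eq:LW} tends to zero, while the error of the best invariant subspace stays at its largest possible value.}
\label{table:1}
\end{table}

\subsection{Contribution}
We show that Example~\ref{eg:1} occurs at the smallest possible noise level, up to a constant, and that the same phenomenon occurs for every $\kappa$. Assume that $\|A\|,\|\W A\|\le1$, $\|\Delta A\|<\eps$, $\delta_1\ge\delta$, and that $A_2$ has an eigenbasis with condition number at most $\kappa$. For fixed $r$, and up to factors that tend to one as $\delta\to0$, the worst case over all matrix sizes satisfies
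\begin{equation}\label{eq:summary}
\begin{aligned}
\err(\X_1,\W A)&\le e\,\frac{\kappa\eps}{\delta^r}\le\frac{\delta}{r+1}&&\quad\text{if }\ \eps\le\frac1e\cdot\frac{\delta^{r+1}}{(r+1)\kappa},\\
\err(\X_1,\W A)&=1&&\quad\text{if }\ \eps>\frac{\delta^{r+1}}{(r+1)\kappa}.
\end{aligned}
\end{equation}
The factor $e$ between these two ranges does not hide a gradual transition. For each $\eps$ there is one critical gap $\delta_*$. The worst error equals one for $\delta<\delta_*$, and it obeys a bound of type \eqref{eq:LW}, with gap $\delta-\delta_*$, for $\delta>\delta_*$.

It follows that for small $\delta$ and $\eps\le\delta^{r+1}/(r+1)$, the best worst-case $f$ in \eqref{eq:form} is $(r+1)\eps/\delta^{r+1}$, up to a factor $e+o(1)$. This does not contradict \eqref{eq:LW}. It shows that the mixed gap there cannot be traded for the unperturbed gap without losing one more power. We also show that in our examples $\X_1$ can still be estimated accurately from $\W A$, given the location of its eigenvalues, by a subspace that is not invariant.

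Several of our tools are classical. The upper bounds use Stewart's Riccati equation \cite{Ste}, a rescaling of the blocks in the spirit of \cite{Dem87}, and back substitution in a Schur form as in \cite{Hen}. The lower bounds use the fact that an arbitrarily small perturbation can join equal eigenvalues into a Jordan chain. This is the mechanism behind unstable invariant subspaces in \cite[Chapter~15]{GLR}; here we apply it to $\W A$, while $\X_1$ is a stable subspace of $A$. To our knowledge, the lower bound in \eqref{eq:summary} and the existence of $\delta_*$ are new.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:main} states and proves the results, and the appendix transfers the lower bound to the exact setting of \cite{LW}.

\section{Notation \& Assumptions}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa_2(\cdot)$ for the ratio of the extreme singular values. The spectrum and spectral radius of $Z$ are $S(Z)$ and $\rho(Z)$. Eigenvalues are counted with algebraic multiplicity. We put $\sep(A_1,A_2)=\min_{\|Z\|=1}\|A_2Z-ZA_1\|$.

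If $Q\in\C^{n,r}$ has orthonormal columns, then $\|\sin\Theta(\X_1,\spn Q)\|=\|Q_2^*Q\|$. The number of principal angles equal to $\pi/2$ between $\X_1$ and an $r$-dimensional subspace $\Y$ is $\dim(\Y\cap\X_1^\perp)$. The subspace $\spn(Q_1+Q_2Z)$ has $\|\tan\Theta\|=\|Z\|$.

Fix an integer $r\ge1$ and a number $\kappa\ge1$. We use the following assumptions.

\medskip
\noindent\textbf{Assumption 1 [Scaling]:} $\|A\|\le1$ and $\|\W A\|\le1$.

\smallskip
\noindent\textbf{Assumption 2 [Unperturbed eigengap]:} $\dist(S(A_1),S(A_2))\ge\delta>0$.

\smallskip
\noindent\textbf{Assumption 3 [Complementary block]:} $A_2=Y\Lambda_2Y^{-1}$, where $\Lambda_2$ is diagonal and $\kappa_2(Y)\le\kappa$.

\medskip
Nothing is assumed about the eigenvectors of $A_1$ or the eigenvalues of $\W A$. In the setting of \cite{LW}, Assumption~3 holds with $\kappa=\kappa_2(V_2)$: write $V_2=Q_2R$ and take $Y=(R^*)^{-1}$.

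Let $\PP(\delta,\eps)$ be the set of triples $(A,\X_1,\W A)$, of any size $n>r$, that satisfy Assumptions 1--3 and $\|\Delta A\|<\eps$. This set shrinks as $\delta$ increases. Finally, for $d>0$ define
\begin{equation}\label{eq:phi}
\Phi_r(d)=\frac1d\sum_{j=0}^{r-1}\left(1+\frac1{d^2}\right)^{j/2}.
\end{equation}
Each term of the sum is at most $d$ times the next one, so
\begin{equation}\label{eq:phibound}
\Phi_r(d)\le\frac{(1+d^2)^{(r-1)/2}}{1-d}\cdot\frac1{d^r}\qquad(0<d<1).
\end{equation}

\section{Main results}\label{sec:main}
Our main theorem describes the worst case for all gaps at a given noise level.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a number $\delta_*=\delta_*(r,\kappa,\eps)$ with the following properties.
\begin{itemize}
\item[(i)] If $0<\delta<\delta_*$, some triple in $\PP(\delta,\eps)$ has $\err(\X_1,\W A)=1$.
\item[(ii)] If $\delta>\delta_*$, then for every triple in $\PP(\delta,\eps)$ at least $r$ eigenvalues of $\W A$ lie within distance $\delta_*$ of $S(A_1)$, and
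\[
\err(\X_1,\W A)\le\kappa\,\|\Delta A\|\,\Phi_r(\delta-\delta_*).
\]
\item[(iii)] If $h:=((r+1)\kappa\eps)^{1/(r+1)}\le1/8$, then
\[
(1-h)\,h\;\le\;\delta_*\;\le\;\left(1+\tfrac1r\right)^{r/(r+1)}(1+2h)\,h .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Fix $r$ and $0<\tau<1$, and let $\kappa\eps\to0$. At $\delta=(1-\tau)\delta_*$ the worst error is exactly one. At $\delta=(1+\tau)\delta_*$ it is at most $(1+o(1))\,h/((r+1)\tau^r)$, which tends to zero.
\end{remark}

The upper bound on $\delta_*$ comes from the following explicit estimate. For $0<\delta<1$, set
\[
c_r=\left(1+\tfrac1r\right)^r<e,\qquad \beta=\frac{(1+\delta^2)^{(r+1)/2}}{1-\delta}.
\]
Note that $\beta\to1$ as $\delta\to0$ with $r$ fixed.

\begin{theorem}\label{thm:upper}
Let $\|A\|\le1$, and let Assumptions 2 and 3 hold with $\delta<1$. If
\begin{equation}\label{eq:radius}
\|\Delta A\|\le\frac{\delta^{r+1}}{c_r\beta\,(r+1)\,\kappa},
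\end{equation}
then $\W A$ has an $r$-dimensional invariant subspace $\W\X_1$ with
\begin{equation}\label{eq:linear}
\|\tan\Theta(\X_1,\W\X_1)\|\le c_r\beta\,\frac{\kappa\|\Delta A\|}{\delta^r}\le\frac{\delta}{r+1}.
\end{equation}
For every $\Delta A$, whether or not \eqref{eq:radius} holds,
\begin{equation}\label{eq:global}
\err(\X_1,\W A)\le c_r\beta\,\frac{(r+1)\,\kappa\|\Delta A\|}{\delta^{r+1}} .
\end{equation}
\end{theorem}

\begin{remark}
For fixed $r$, the radius \eqref{eq:radius} has order $\delta^{r+1}/\kappa$, compared with the worst-case order $\delta^{2r}/\kappa^2$ given by \eqref{eq:stewart}. The two agree when $r=1$ and $\kappa$ is bounded.
\end{remark}

\subsection{Tightness of the bounds}\label{sec:tight}

\subsubsection*{The radius \eqref{eq:radius} is tight}
The case $k=1$ of the next theorem shows that, for small $\delta$, the radius cannot be enlarged by more than a factor $c_r+o(1)$, whatever the value of $\kappa$.

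\begin{theorem}\label{thm:lower}
Let $0<\delta<1/4$ and $1\le k\le r$, and suppose that
\begin{equation}\label{eq:lower}
\eps>\frac{\delta^{r+1}}{(\lfloor r/k\rfloor+1)\,\kappa\,\sqrt{1-8\delta^2}} .
\end{equation}
Then $\PP(\delta,\eps)$ contains a triple, with $S(A_1)=\{0\}$ and $\|\Delta A\|_F<\eps$, such that every $r$-dimensional invariant subspace of $\W A$ makes at least $k$ principal angles of $\pi/2$ with $\X_1$.
\end{theorem}

Taking $k=r$, we see that at a noise level of about $\delta^{r+1}/(2\kappa)$, all $r$-dimensional invariant subspaces of $\W A$ can be orthogonal to $\X_1$.

The proof has two steps. We first show that an eigenvalue which has left the neighborhood of $S(A_1)$ can be turned into a lost direction at arbitrarily small cost. We then find a small perturbation that makes $k$ eigenvalues leave.

\begin{lemma}\label{lm:trap}
Let $(A,\X_1,\W A)\in\PP(\delta',\eps)$ and $1\le k\le r$. Suppose that at most $r-k$ eigenvalues of $\W A$ lie at distance less than $\delta'$ from $S(A_1)$. Then for every $0<\delta<\delta'$ there is a triple $(A',\X_1',\W A')\in\PP(\delta,\eps)$ such that every $r$-dimensional invariant subspace $\Y$ of $\W A'$ satisfies
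\[
\dim\left(\Y\cap(\X_1')^\perp\right)\ge k .
\]
The block $A_1'$ is a positive multiple of $A_1$. If $\|\W A-A\|_F<\eps$, we can also arrange that $\|\W A'-A'\|_F<\eps$.
\end{lemma}

\begin{proof}
Let $\mu_1,\dots,\mu_p$ be the distinct eigenvalues of $\W A$ at distance at least $\delta'$ from $S(A_1)$. Then $|\mu_i|\le1$. We enlarge the space by adding components $y_{i,j}\in\C^n$, for $1\le i\le p$ and $1\le j\le r$, to the original component $x\in\C^n$. Let $\Lambda'$ be the diagonal matrix that multiplies $y_{i,j}$ by $\mu_i$. For $\eta>0$ define
\[
M:\ \big(x,(y_{i,j})\big)\longmapsto\big(\W Ax,\ (\mu_iy_{i,j}+\eta\,y_{i,j-1})\big),\qquad\text{where } y_{i,0}:=x .
\]
Thus $M=(\W A\oplus\Lambda')+\eta G$, with $G$ independent of $\eta$. Put
\[
t=(1+\eta\|G\|)^{-1},\qquad A'=t(A\oplus\Lambda'),\qquad \W A'=tM,\qquad \X_1'=\X_1\oplus\{0\}.
\]
Both matrices have norm at most one, and the eigengap of $A'$ is at least $t\delta'$. The complementary block $t(A_2\oplus\Lambda')$ is diagonalized by $Y\oplus\|Y\|I$, whose condition number is $\kappa_2(Y)$. Also $\|\W A'-A'\|\le\|\W A-A\|+\eta\|G\|$, and the same inequality holds in the Frobenius norm. So for small $\eta$ the new triple lies in $\PP(\delta,\eps)$, and the Frobenius bound is preserved.

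Let $\Y$ be an $r$-dimensional invariant subspace of $M$. It is the direct sum of its intersections with the generalized eigenspaces of $M$. Since $M$ is block triangular, its eigenvalues other than $\mu_1,\dots,\mu_p$ have total multiplicity at most $r-k$. Hence the parts $\Y_i$ of $\Y$ belonging to the $\mu_i$ have total dimension at least $k$.

Take $v=(x,y)\in\Y_i$. Since $\dim\Y_i\le r$, we have $(M-\mu_iI)^rv=0$. For any vector, the $(i,j)$ component of its image under $M-\mu_iI$ is $\eta$ times its $(i,j-1)$ component. Therefore the $(i,r)$ component of $(M-\mu_iI)^rv$ equals $\eta^rx$. This gives $x=0$, so every $\Y_i$ is orthogonal to $\X_1'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $m=\lfloor r/k\rfloor\ge1$. By \eqref{eq:lower} we can choose $\rho\in(\delta,1/4)$ so that
\[
\eps_0:=\frac{\rho^{r+1}}{(m+1)\,\kappa\,\gamma}<\eps,\qquad\text{where }\gamma:=\sqrt{1-8\rho^2}.
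\]
Note that $\gamma^2>1/2$ and $\eps_0^2<1/2$.

\emph{The matrices.} Let $N\ge2r+1+\log_2\kappa$ be an integer. Let $f_0,\dots,f_{N-1}$ be the standard basis of $\C^N$, and let $Uf_j=f_{j+1}$, with indices modulo $N$. Define
\begin{equation}\label{eq:A2}
A_2=\rho\,DUD^{-1},\qquad D=\diag(s_0,\dots,s_{N-1}),\qquad s_j=\min\left\{\kappa,\,2^{\max(j-r,0)}\right\}.
\end{equation}
Then $s_j=1$ for $j\le r$, and $s_j=\kappa$ for $j\ge N-r-1$. The matrix $A_2$ is a weighted cyclic shift with weights $\rho s_{j+1}/s_j\le2\rho$, so $\|A_2\|\le2\rho$. Since $U$ is unitary, all eigenvalues of $A_2$ have modulus $\rho$, and Assumption~3 holds. Take the unit vectors
\[
b=\frac1{\sqrt{m+1}}\sum_{i=0}^mf_{ki},\qquad c=U^{-r-1}b .
\]
Because $km\le r$, we have $Db=b$ and $Dc=\kappa c$. With $J$ as in Example~\ref{eg:1}, let
\[
A=\begin{pmatrix}J&\gamma\,e_rc^*\\0&A_2\end{pmatrix},\qquad
\W A=\begin{pmatrix}J&\gamma\,e_rc^*\\-\eps_0\,be_1^*&A_2\end{pmatrix},\qquad \X_1=\C^r\oplus\{0\}.
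\]
The eigengap is $\rho$, and $\|\Delta A\|=\|\Delta A\|_F=\eps_0$. Since $Jx$ is orthogonal to $e_r$,
\[
\|\W A(x,y)\|^2\le\left(\|x\|^2-|x_1|^2+\gamma^2\|y\|^2\right)+\left(8\rho^2\|y\|^2+2\eps_0^2|x_1|^2\right)\le\|x\|^2+\|y\|^2 .
\]
So $\|\W A\|\le1$, and in the same way $\|A\|\le1$.

\emph{The characteristic polynomial.} Consider the Fej\'er kernel
\[
K(v)=\frac1{m+1}\sum_{i,i'=0}^mv^{\,i-i'} .
\]
The number $(m+1)\,b^*U^{r-l}b$ counts the pairs $(i,i')$ with $l\equiv r+k(i-i')\pmod N$, and all the integers $r+k(i-i')$ lie in $[0,N-1]$. Hence, for $z=\rho u$ with $|u|<1$,
\[
c^*(zI-A_2)^{-1}b=-\sum_{l\ge0}z^l\,c^*A_2^{-l-1}b=-\frac\kappa\rho\sum_{l\ge0}u^l\,b^*U^{r-l}b=-\frac\kappa\rho\cdot\frac{u^rK(u^k)}{1-u^N}.
\]
We take a Schur complement and use $\det(zI-J+\alpha e_re_1^*)=z^r+\alpha$. This gives
\[
\frac{\det(zI-\W A)}{\det(zI-A_2)}=z^r+\gamma\eps_0\,c^*(zI-A_2)^{-1}b=\rho^rg_N(u),
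\]
where
\[
g_N(u)=u^r-\frac{u^rK(u^k)}{(m+1)(1-u^N)} .
\]
Thus the eigenvalues of $\W A$ in $|z|<\rho$ correspond, with multiplicity, to the zeros of $g_N$ in $|u|<1$.

\emph{Counting zeros.} As $N\to\infty$, the functions $g_N$ converge uniformly on compact subsets of the unit disk to
\[
g(u)=u^{r-km}q(u),\qquad q(u)=u^{km}\left(1-\frac{K(u^k)}{m+1}\right).
\]
The polynomial $q$ has degree $2km$, does not vanish at $0$, and satisfies $q(u)=u^{2km}q(1/u)$. It therefore has equally many zeros inside and outside the unit circle. Since $K(1)=m+1$ and $K'(1)=0$, each $k$th root of unity is at least a double zero of $q$. So $q$ has at most $km-k$ zeros in the open unit disk, and $g$ has at most $r-k$.

Choose $\theta\in(\delta/\rho,1)$ so that $g$ has no zero on $|u|=\theta$. By Rouch\'e's theorem, for large $N$ the function $g_N$ has at most $r-k$ zeros in $|u|<\theta$. For such $N$, at most $r-k$ eigenvalues of $\W A$ lie at distance less than $\delta':=\theta\rho$ from $S(J)=\{0\}$. The triple belongs to $\PP(\delta',\eps)$ and $\delta'>\delta$, so Lemma~\ref{lm:trap} completes the proof.
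\end{proof}

\subsubsection*{The power $r+1$ in \eqref{eq:global} is tight}
We can now identify the best bound of the form \eqref{eq:form}. Here $V_2$ is normalized exactly as in \cite{LW}.

\begin{corollary}\label{cor:f}
Let $0<\delta<1/4$ and $\eps>0$. Let $f_*$ be the smallest number such that
\[
\err(\X_1,\W A)\le\kappa_2(V_2)\,f_*
\]
holds for all diagonalizable $A$ and $\W A$, of any size, with $\dim\X_1=r$, $\|A\|,\|\W A\|\le1$, $\delta_1\ge\delta$ and $\|\Delta A\|_F<\eps$. Then
\[
\min\left\{1,\ \sqrt{1-8\delta^2}\,\frac{(r+1)\eps}{\delta^{r+1}}\right\}\le f_*\le\min\left\{1,\ c_r\beta\,\frac{(r+1)\eps}{\delta^{r+1}}\right\}.
\]
\end{corollary}

The proof is in the appendix. The lower bound holds however small $\eps$ is, because $f_*$ must serve all values of $\kappa_2(V_2)$ at once.

\subsubsection*{The bound \eqref{eq:linear} is tight below the radius}
\begin{example}
Let $\delta<1/4$, and take $A_2$ from \eqref{eq:A2} with $\rho=\delta$. For $0<\eps_0\le1/2$, set
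\[
A=\begin{pmatrix}J&0\\0&A_2\end{pmatrix},\qquad \W A=\begin{pmatrix}J&0\\\eps_0f_0e_1^*&A_2\end{pmatrix}.
\]
Assumptions 1--3 hold as before. Eigenvectors of $\W A$ for nonzero eigenvalues are orthogonal to $\X_1$. So the only $r$-dimensional invariant subspace at distance less than one is the generalized eigenspace for $0$. It is the graph of the solution of $A_2Z-ZJ=-\eps_0f_0e_1^*$, whose $j$th column is
\[
-\eps_0A_2^{-j}f_0=-\eps_0\kappa\,\delta^{-j}f_{N-j}.
\]
These columns are orthogonal, and therefore $\|\tan\Theta\|=\|Z\|=\kappa\|\Delta A\|/\delta^r$. This matches \eqref{eq:linear} up to the factor $c_r\beta$. It also shows that $\sep(J,A_2)\le\delta^r/\kappa$, as stated in Section~\ref{sec:motive}.
\end{example}

\subsubsection*{A remark on estimation from noisy data}
Theorem~\ref{thm:lower} does not say that $\W A$ carries no information about $\X_1$. If we know where the eigenvalues of $A_1$ lie, we can minimize a residual instead of asking for an invariant subspace. This idea is borrowed from refined Ritz vectors \cite{JS}.

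\begin{proposition}\label{prop:recover}
Let $\|A\|\le1$, and let Assumption 3 hold. Let $\Omega\supseteq S(A_1)$ be a compact set with $\dist(\Omega,S(A_2))\ge\delta>0$. Let $(Q,T)$ minimize $\|\W AQ-QT\|$ over all $Q\in\C^{n,r}$ with orthonormal columns and all $T\in\C^{r,r}$ with $\|T\|\le1$ and $S(T)\subseteq\Omega$. Then, for every $\Delta A$,
\[
\|\sin\Theta(\X_1,\spn Q)\|\le2\kappa\,\|\Delta A\|\,\Phi_r(\delta).
\]
\end{proposition}

For instance, apply Theorem~\ref{thm:lower} with $k=r$ and $\eps=\delta^{r+1}/\kappa$. Every $r$-dimensional invariant subspace of $\W A$ is then orthogonal to $\X_1$. Yet the estimator with $\Omega=\{0\}$ has error at most $(2+o(1))\delta$ as $\delta\to0$. We make no claim about the cost of computing it.

\subsubsection*{A remark on what is not settled}
We do not determine the exact constant between the radii in \eqref{eq:radius} and \eqref{eq:lower}, and we do not claim that \eqref{eq:lower} is optimal for every $k$. The matrices in Theorem~\ref{thm:lower} can be large, although Example~\ref{eg:1} shows that size $r+2$ gives the right order when $\kappa=1$. All of our perturbations are chosen adversarially, so the lower bounds say nothing about random noise.

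\subsection{Proof of the theorems}
We begin with an estimate for a Sylvester equation in which one coefficient is an arbitrary contraction.

\begin{lemma}\label{lm:syl}
Let $T\in\C^{r,r}$ with $\|T\|\le1$. Let $B$ be a square matrix such that $\|(B-\lambda I)^{-1}\|\le1/d$ for all $\lambda\in S(T)$. Then $BW-WT=F$ has a unique solution, and $\|W\|\le\Phi_r(d)\|F\|$.
\end{lemma}

\begin{proof}
After a unitary change of basis, $T$ is upper triangular with diagonal entries $\lambda_1,\dots,\lambda_r$. Let $t_j\in\C^{j-1}$ be the part of its $j$th column above the diagonal, so that $\|t_j\|\le1$. Let $W_j$ consist of the first $j$ columns of $W$. The $j$th column of the equation determines the $j$th column of $W$, and gives
\[
W_j=\left[\,W_{j-1},\ (B-\lambda_jI)^{-1}W_{j-1}t_j\,\right]+\left[\,0,\ (B-\lambda_jI)^{-1}Fe_j\,\right].
\]
Since $\|[P,v]\|^2\le\|P\|^2+\|v\|^2$ for any matrix $P$ and column $v$, we obtain
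\[
\|W_j\|\le\sqrt{1+d^{-2}}\;\|W_{j-1}\|+\|F\|/d .
\]
Iterating from $\|W_0\|=0$ gives the sum in \eqref{eq:phi}.
\end{proof}

The next lemma is a residual form of the Lyu--Wang bound \eqref{eq:LW}, in the spectral norm.

\begin{lemma}\label{lm:res}
Let Assumption 3 hold. Let $Q\in\C^{n,r}$ have orthonormal columns, and let $T\in\C^{r,r}$ satisfy $\|T\|\le1$ and $\dist(S(T),S(A_2))\ge d>0$. Then
\[
\|\sin\Theta(\X_1,\spn Q)\|\le\kappa\,\Phi_r(d)\,\|AQ-QT\| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:block}, $Q_2^*A=A_2Q_2^*$. So $W=Y^{-1}Q_2^*Q$ satisfies
\[
\Lambda_2W-WT=Y^{-1}Q_2^*(AQ-QT).
\]
Apply Lemma~\ref{lm:syl} with $B=\Lambda_2$, and use $\|Q_2^*Q\|\le\|Y\|\|W\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:recover}]
The feasible set is compact and contains $(Q_1,A_1)$, whose residual is at most $\|\Delta A\|$. A minimizer therefore exists and satisfies $\|AQ-QT\|\le2\|\Delta A\|$. Now apply Lemma~\ref{lm:res}.
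\end{proof}

For Theorem~\ref{thm:upper}, we absorb the quadratic term of the Riccati equation into the diagonalized block. It then only has to be small compared with $\delta$, and not compared with $\sep(A_1,A_2)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work in the basis $[Q_1,Q_2]$, and scale $Y$ so that $\|Y^{-1}\|=1$ and $\|Y\|\le\kappa$. The graph of $Z\in\C^{n-r,r}$ is invariant under $\W A$ exactly when
\[
A_2Z-ZCZ-ZA_1=-R(Z),\qquad R(Z):=\begin{pmatrix}-Z&I\end{pmatrix}\Delta A\begin{pmatrix}I\\Z\end{pmatrix}.
\]
Here $\|R(Z)\|\le(1+\|Z\|^2)\|\Delta A\|$. With $Z=YW$, the equation becomes
\begin{equation}\label{eq:ric}
(\Lambda_2-WCY)\,W-WA_1=-Y^{-1}R(YW).
\end{equation}
Put $w=\delta/(r+1)$ and $\mathcal B=\{W:\|W\|\le w/\kappa\}$. For $W\in\mathcal B$ we have $\|YW\|\le w$ and $\|WCY\|\le w$. By Assumption~2,
\[
\|(\Lambda_2-WCY-\lambda I)^{-1}\|\le\frac1{\delta-w}\qquad\text{for all }\lambda\in S(A_1).
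\]
Lemma~\ref{lm:syl} shows that the linear equation
\[
(\Lambda_2-WCY)\,W'-W'A_1=-Y^{-1}R(YW)
\]
has a unique solution $W'$, which thus depends continuously on $W$. Using \eqref{eq:phibound} and $(\delta-w)^{-r}=c_r\delta^{-r}$, we get
\begin{equation}\label{eq:self}
\|W'\|\le(1+w^2)\,\Phi_r(\delta-w)\,\|\Delta A\|\le\frac{c_r\beta\,\|\Delta A\|}{\delta^r}\le\frac w\kappa ,
\end{equation}
where the last step is \eqref{eq:radius}. So $W\mapsto W'$ maps the compact convex set $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point, which solves \eqref{eq:ric}. Since $\|Z\|\le\kappa\|W\|$, the estimate \eqref{eq:self} gives \eqref{eq:linear}.

If \eqref{eq:radius} holds, then \eqref{eq:global} follows from \eqref{eq:linear}. Otherwise the right-hand side of \eqref{eq:global} exceeds one.
\end{proof}

We can now combine the pieces.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
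Define $\delta_*$ as the supremum of those $\delta>0$ for which $\PP(\delta,\eps)$ contains a triple with $\err(\X_1,\W A)=1$. This set is nonempty by Theorem~\ref{thm:lower}, and it is bounded by $2$. Part (i) holds because $\PP(\delta,\eps)$ grows as $\delta$ decreases.

For (ii), take a triple in $\PP(\delta,\eps)$ with $\delta>\delta_*$. Suppose that fewer than $r$ eigenvalues of $\W A$ lie at distance at most $\delta_*$ from $S(A_1)$. There are finitely many eigenvalues, so for some $\delta'\in(\delta_*,\delta]$ fewer than $r$ of them lie at distance less than $\delta'$. For $\delta_*<\delta''<\delta'$, Lemma~\ref{lm:trap} with $k=1$ then produces a triple in $\PP(\delta'',\eps)$ with error one. This contradicts the definition of $\delta_*$.

Hence we can choose $r$ eigenvalues of $\W A$ within distance $\delta_*$ of $S(A_1)$. A Schur form with these eigenvalues placed first gives $\W AQ=QT$, where $Q$ has $r$ orthonormal columns, $\|T\|\le1$, and $\dist(S(T),S(A_2))\ge\delta-\delta_*$. Since $\|AQ-QT\|\le\|\Delta A\|$, Lemma~\ref{lm:res} proves (ii).

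For the lower bound in (iii), take $\delta=(1-h)h$. Since $h\le1/8$,
\[
(1-h)^{r+1}<1-h\le1-8h^2\le\sqrt{1-8\delta^2}.
\]
Multiplying by $h^{r+1}=(r+1)\kappa\eps$ gives \eqref{eq:lower} with $k=1$. Theorem~\ref{thm:lower} then yields $\delta_*\ge\delta$.

For the upper bound, take $\delta=c_r^{1/(r+1)}(1+2h)h$. We have $c_1^{1/2}=\sqrt2$, and $c_r^{1/(r+1)}<e^{1/3}<\sqrt2$ for $r\ge2$. So $\delta\le2h\le1/4$, and in this range
\[
\beta^{1/(r+1)}\le\left(\frac{1+\delta^2}{1-\delta}\right)^{1/2}\le1+\delta\le1+2h .
\]
Therefore $\delta^{r+1}\ge c_r\beta\,h^{r+1}=c_r\beta(r+1)\kappa\eps$, and \eqref{eq:radius} holds throughout $\PP(\delta,\eps)$. By Theorem~\ref{thm:upper}, no triple in this set has error one. Thus $\delta_*\le\delta$.
\end{proof}

\section{Appendix}
The setting of \cite{LW} differs from ours in two ways. Both matrices are diagonalizable there, and the columns of $V_2$ are scaled by requiring the right eigenvectors to have unit length. This scaling can make $\kappa_2(V_2)$ much larger than the best $\kappa$ in Assumption~3. We show that neither difference affects the lower bound.

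\subsection{Simple eigenvalues and unit eigenvectors}
\begin{proposition}\label{prop:diag}
Suppose that $\PP(\delta',\eps)$ contains a triple with $\err(\X_1,\W A)=1$ and $\|\Delta A\|_F<\eps$. Let $0<\delta<\delta'$ and $\eta>0$. Then there is a triple in $\PP(\delta,\eps)$ in which both matrices have simple eigenvalues, $\|\Delta A\|_F<\eps$, and
\[
\kappa_2(V_2)\le\kappa+\eta,\qquad \err(\X_1,\W A)\ge1-\eta,
\]
where $V_2$ is defined from unit right eigenvectors as in Section~\ref{sec:motive}.
\end{proposition}

\begin{proof}
Scale $Y$ so that $V:=Q_2(Y^{-1})^*$ has its singular values in $[1,\kappa]$. Since $S(A_1)$ and $S(A_2)$ are disjoint, $A$ has an invariant subspace complementary to $\X_1$. Let $X_2=[x_1,\dots,x_{n-r}]$ be its basis with $Q_2^*X_2=Y$. Then $AX_2=X_2\Lambda_2$, $V^*X_2=I$ and $V^*Q_1=0$.

\emph{Equalizing the lengths.} Append to both $A$ and $\W A$ the same diagonal block, made of $L-1$ copies of each diagonal entry of $\Lambda_2$. This preserves Assumptions 1--3 and the norms of $\Delta A$.

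It also preserves $\err=1$. To see this, let $\Y$ be an $r$-dimensional invariant subspace of the enlarged $\W A$. Its projection onto $\C^n$ is invariant under the original $\W A$. If the projection has dimension less than $r$, then $\Y$ contains a nonzero vector orthogonal to $\C^n$. Otherwise the projection contains a nonzero vector orthogonal to $\X_1$, and so does $\Y$.

The right and left eigenvector matrices are now $X_2\oplus I$ and $V\oplus I$. Group each column $x_i$ with its $L-1$ new companions. Within each group, multiply the right and the left eigenvectors by the unitary Fourier matrix of order $L$. The results are again dual families of eigenvectors, and the singular values of the left eigenvector matrix still lie in $[1,\kappa]$. Every right eigenvector in the $i$th group has squared length
\[
\frac{\|x_i\|^2+L-1}{L}\longrightarrow1\qquad(L\to\infty).
\]
So for large $L$, normalizing the right eigenvectors leaves $\kappa_2(V_2)\le\kappa+\eta$. Fix such an $L$.

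\emph{Separating the eigenvalues.} Keep the subspace $\X_1$ and these right eigenvectors fixed. Perturb their eigenvalues, and the restriction of $A$ to $\X_1$, so that $A$ has simple eigenvalues. This does not change $V_2$, which is determined by $V_2^*Q_1=0$ and by duality with the fixed eigenvectors. Assumption~3 still holds, because the eigenbasis of the complementary block has not changed. Perturb $\W A$ to have simple eigenvalues too, and multiply both matrices by a common factor slightly below one to restore Assumption~1. If all these changes are small, the gap is at least $\delta$ and $\|\Delta A\|_F<\eps$.

Finally, $\err(\X_1,\cdot)$ is lower semicontinuous. Indeed, if $\W A_j\to\W A$, then any sequence of $r$-dimensional invariant subspaces of the $\W A_j$ has a subsequence converging to an invariant subspace of $\W A$. The error therefore stays at least $1-\eta$ when the changes are small enough.
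\end{proof}

\subsection{Proof of Corollary~\ref{cor:f}}
The upper bound follows from \eqref{eq:global} with $\kappa=\kappa_2(V_2)$, together with $\err\le1\le\kappa_2(V_2)$.

For the lower bound, take any
\[
\kappa>\kappa_0:=\max\left\{1,\ \frac{\delta^{r+1}}{(r+1)\,\eps\,\sqrt{1-8\delta^2}}\right\}.
\]
Then \eqref{eq:lower} holds with $k=1$, and it still holds when $\delta$ is replaced by a slightly larger $\delta'<1/4$. Theorem~\ref{thm:lower} and Proposition~\ref{prop:diag} give $1-\eta\le(\kappa+\eta)f_*$ for every $\eta>0$. Letting $\eta\to0$ and $\kappa\to\kappa_0$, we obtain $f_*\ge1/\kappa_0$. \qed

\end{document}
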